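# Momentum Removes the Logarithm from the Convergence Rate of Adagrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate-wise Adagrad with heavy-ball momentum $\beta_1$ on smooth non-convex objectives with bounded stochastic gradients. Défossez et al. (2022) bound the expected squared gradient norm after $N$ iterations by $O\big((1-\beta_1)^{-1}\ln(N)/\sqrt N\big)$. Under their assumptions, we remove $\beta_1$ from the leading term, and the resulting coefficient is optimal up to a universal factor. If each gradient coordinate also has a second moment bounded away from zero, we show that the exact worst-case rate is
$$\Theta\Big(\ln\big(2+(1-\beta_1)\sqrt N\big)\big/\sqrt N\Big),\qquad\text{uniformly over }0\le\beta_1\le1-1/\sqrt N.$$
Momentum therefore improves the worst case, and $\beta_1=1-1/\sqrt N$ gives the rate $O(1/\sqrt N)$ for every step size. Finally, we obtain matching bounds for each modulus of continuity of the Hessian, again uniformly in $\beta_1$.

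## 1 Introduction

Adagrad (Duchi et al., 2011; McMahan & Streeter, 2010) divides each gradient coordinate by the root of its accumulated squares. On smooth non-convex problems, it converges for any step size at the rate $O(\ln(N)/\sqrt N)$. Ward et al. (2019) proved this for a scalar variant. Défossez et al. (2022) treated the coordinate-wise algorithm with momentum, at the cost of a factor $(1-\beta_1)^{-1}$. They left open whether a finer analysis could show a benefit of momentum.

In this paper, we show that the logarithm and the role of momentum are linked. The steps of Adagrad are not square summable, so noise can push the objective up by an amount of order $\ln N$. Momentum suppresses this effect during the first $(1-\beta_1)^{-2}$ iterations. We prove an upper bound that reflects this, and a lower bound that matches it jointly in $N$ and $\beta_1$. The algorithm is unchanged, and neither the iterates nor the objective are assumed to be bounded above.

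**Outline.** Section 2 gives the setting and Section 3 reviews earlier work. The theorems are stated and discussed in Section 4. We prove the upper bounds in Section 5 and the lower bound in Section 6.

## 2 Setup

### 2.1 Notation

We minimize $F:\mathbb R^d\to\mathbb R$ using i.i.d. copies $(f_n)$ of a random function $f$ with $\mathbb E\nabla f(x)=\nabla F(x)$ for every $x$. We write $\mathbb E_{n-1}$ for the expectation given $f_1,\dots,f_{n-1}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_D^2=x^TDx$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $\beta=\beta_1\in[0,1)$ and $\theta=1-\beta_1$.

### 2.2 Adagrad with momentum

Given $\alpha,\epsilon>0$, $x_0\in\mathbb R^d$ and $m_0=v_0=0$, let $g_n=\nabla f_n(x_{n-1})$ and
$$m_n=\beta m_{n-1}+\theta g_n,\qquad v_{n,i}=v_{n-1,i}+g_{n,i}^2,\qquad x_{n,i}=x_{n-1,i}-\alpha\frac{m_{n,i}}{\sqrt{\epsilon+v_{n,i}}}.$$
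This is the normalization used in the proof of Theorem 3 of Défossez et al. (2022), where the factor $\theta$ is placed in the step size.

### 2.3 Assumptions

The assumptions of Défossez et al. (2022) are the following.

- **(A1)** $F\ge F_*$. We let $\Delta\ge F(x_0)-F_*$.
- **(A2)** For every $x$, $\|\nabla f(x)\|_\infty\le R-\sqrt\epsilon$ almost surely.
- **(A3)** $\nabla F$ is $L$-Lipschitz.

Theorem 2 needs one more, which allows the noise covariance to be singular.

- **(A4)** There is $\sigma>0$ with $\mathbb E(\nabla_if(x))^2\ge\sigma^2$ for all $x$ and $i$.

Let $\omega(t)$ be the smallest number such that, whenever $\|y-x\|\le t$,
$$\big|F(y)-F(x)-\tfrac12(\nabla F(x)+\nabla F(y))^T(y-x)\big|\le\omega(t)\|y-x\|^2.\tag{1}$$
With $\varphi(s)=F(x+s(y-x))$, the left side is $|\int_0^1(\frac12-s)\varphi''(s)\,ds|$. Hence (A3) alone gives $\omega\le L/4$. If $\|\nabla^2F(x)-\nabla^2F(y)\|\le\bar\omega(\|x-y\|)$ for a non-decreasing $\bar\omega$, we say that the Hessian has modulus $\bar\omega$. In that case $\omega\le\bar\omega$.

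## 3 Related work

The analysis of Ward et al. (2019) has been extended to weaker noise assumptions (Faw et al., 2022; Wang et al., 2023a), to momentum (Défossez et al., 2022; Hong & Lin, 2024) and to coordinate-wise smoothness (Jiang et al., 2025). These rates all carry logarithmic factors, as does the rate of Jin et al. (2024), who study the stability of the method. Rates without a logarithm are known for scalar Adagrad when $F$ is bounded above (Liu, 2026), and for Adam with a horizon-dependent step size and $\beta_2$ (Wang et al., 2023b). We treat only Adagrad.

Jiang et al. (2025) and Liu (2026) give lower bounds with logarithmic factors for Adagrad without momentum. They assume finite noise moments rather than (A2). Ou & Wang (2026) prove a logarithmic lower bound for function values in the convex case. Like them, we use gradients of constant magnitude to make the step sizes deterministic. Drori & Shamir (2020) let noise raise the objective while SGD descends a constant slope, in a dimension that grows with $N$. We use their principle in dimension two. Our climbing mechanism is the ratchet of Büttiker (1987) and Landauer (1988), in which position-dependent noise creates a drift.

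The upper bounds also use known tools. The shifted sequence $z_n$ is standard for heavy-ball methods (Yang et al., 2016). Kinetic energy arguments and the scaling $\theta\asymp N^{-1/2}$ appear in Mai & Johansson (2020), and Cutkosky & Mehta (2020) use this scaling for normalized SGD. Fang et al. (2019) analyze SGD on short time windows under a Lipschitz Hessian, and Marumo & Takeda (2024) use the trapezoid error (1) in deterministic optimization. We know of no earlier matching bounds for Adagrad that improve with $\beta_1$.

## 4 Main results

Let $\tau$ be uniform on $\{0,\dots,N-1\}$. Défossez et al. (2022) instead weight index $j$ by $1-\beta^{N-j}$. Our upper bounds hold for their index after multiplication by $N/\tilde N$, where $\tilde N=N-\beta/\theta>0$. Up to this same factor, their Theorem 3 gives the bound
$$\frac1{\sqrt N}\left[\frac{2R\Delta}\alpha+\Big(\alpha dRL+\frac{12dR^2}\theta+\frac{2\alpha^2dL^2\beta}\theta\Big)\Lambda_N\right],\qquad\Lambda_N=\ln\Big(1+\frac{NR^2}\epsilon\Big).\tag{2}$$

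### 4.1 Convergence bounds

**Theorem 1 (Convergence under the original assumptions).** *Assume (A1)–(A3). Let $W=4(1+\alpha L/R)^2\theta^{-4}$ and $\Lambda_*=\Lambda_{\min(N,2W)}$. For all $N\ge1$,*
$$\mathbb E\|\nabla F(x_\tau)\|^2\le\frac R{\sqrt N}\left[\frac{2\Delta}\alpha+3\alpha dL\Lambda_N+\frac{6\alpha dL}\theta\sqrt{\Lambda_*\Lambda_N}+\frac{12dR}{\sqrt\theta}\Lambda_*\right].$$

Our main result replaces $\Lambda_N$ by
$$\mathcal D_N(\omega)=\int_1^{\max(1,\theta\sqrt N)}\omega\Big(\frac{\alpha\sqrt\theta}y\Big)\frac{dy}y\ \le\ \frac L4\ln\max(1,\theta\sqrt N),$$
a quantity that does not increase with $\beta_1$.

**Theorem 2 (Convergence that improves with momentum).** *Assume (A1)–(A4). Let $\kappa=R/\sigma$, $\rho=(R+\alpha L)/\sigma$ and $Q=2+d+\rho+R^2/\epsilon$. For all $\beta_1\in[0,1)$ and $N\ge1$,*
$$\mathbb E\|\nabla F(x_\tau)\|^2\le\frac{CR}{\sqrt N}\left[\Big(\frac\Delta\alpha+dR\rho\ln Q\Big)\Big(1+\frac\rho{\theta\sqrt N}\Big)+\alpha d\kappa\,\mathcal D_N(\omega)\right].$$

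**Theorem 3 (Lower bound for every momentum).** *Fix $d\ge2$, $\alpha,R,L>0$, $0<\epsilon\le R^2/4$ and $\Delta\ge\alpha^2dL$. Let $\bar\omega:(0,\infty)\to(0,L]$ be non-decreasing, with $\bar\omega(t)/t$ non-increasing. There are $N_0$ and $C_1$, depending only on these data, with the following property.*

*For every $N\ge N_0$ and every $\beta_1\in[0,1)$, some problem satisfies (A1)–(A4) with $\sigma=R-\sqrt\epsilon$, has a Hessian of modulus $\bar\omega$, and has*
$$\mathbb E\min_{n\le N}\|\nabla F(x_n)\|^2\ge\frac{cR}{\sqrt N}\left[\frac\Delta\alpha+\alpha d\,\big(\mathcal D_N(\bar\omega)-C_1\big)_+\right].$$

### 4.2 Analysis of the bounds

**The leading coefficient.** Since $2\alpha RL\le R^2+\alpha^2L^2$, Theorem 1 implies (2) up to a universal factor. Moreover, $\Lambda_*$ is bounded in $N$, so the coefficient of $\ln(N)/\sqrt N$ drops to $3\alpha dRL$. Theorem 3 with $\bar\omega\equiv L$ shows that this is optimal up to a universal factor, for each fixed $\beta_1$.

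**Impact of heavy-ball momentum.** Fix the data of Theorem 3 and any $\sigma\in(0,R-\sqrt\epsilon]$. Taking the supremum over problems satisfying (A1)–(A4), Theorems 2 and 3 give
$$\sup\ \mathbb E\|\nabla F(x_\tau)\|^2\asymp\frac{\ln\big(2+(1-\beta_1)\sqrt N\big)}{\sqrt N}\qquad\text{for }N\ge N_0,\quad0\le\beta_1\le1-\frac1{\sqrt N}.\tag{3}$$
The constants depend on neither $N$ nor $\beta_1$. Returning the best iterate does not change this rate.

**Impact of the Hessian.** If the Hessian is required to have modulus $\bar\omega$, the exact rate on the same range is $(1+\mathcal D_N(\bar\omega))/\sqrt N$. For fixed $\beta_1$, it is $O(1/\sqrt N)$ if and only if $\int_0^1\bar\omega(t)\,dt/t<\infty$. This includes Hölder continuous Hessians. The modulus $L/\ln(e+1/t)$ gives $\ln\ln(N)/\sqrt N$.

### 4.3 Optimal finite horizon momentum

By (3), every fixed $\beta_1$ has worst-case rate $\Theta(\ln(N)/\sqrt N)$, whereas $\beta_1=1-1/\sqrt N$ has rate $\Theta(1/\sqrt N)$. By Theorem 3, no other choice does better. This choice requires the horizon but no problem constant. The comparison is made at fixed $\alpha$ and $\epsilon$.

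## 5 Proofs of the upper bounds

Replacing $F$ by $F(\alpha\,\cdot)/(\alpha R)$ and $\epsilon$ by $\epsilon/R^2$, we may take $\alpha=R=1$. Let $w_n=\epsilon+v_n$, so that $w_{n,i}\le n$ for $n\ge1$, and let $\eta_n=\operatorname{diag}(w_n^{-1/2})$. Define
$$U_n=\eta_ng_n,\qquad u_n=\eta_nm_n,\qquad e_n=m_n^T\eta_nm_n,\qquad z_n=x_n-\tfrac\beta\theta u_n,$$
$$G_n=\nabla F(x_{n-1}),\qquad H_n=\nabla F(z_{n-1}),\qquad b_n=G_n-H_n,\qquad\xi_n=g_n-G_n.$$
Then $\|b_n\|\le L\|u_{n-1}\|/\theta$, and
$$z_n-z_{n-1}=-U_n+r_n'=-\eta_{n-1}g_n+r_n,\tag{4}$$
where $r_n'=\frac\beta\theta(\eta_{n-1}-\eta_n)m_{n-1}$ and $r_n=\frac1\theta(\eta_{n-1}-\eta_n)m_n$.

Lemmas 5.1 and 5.2 of Défossez et al. (2022) give, under (A2),
$$\mathbb E_{n-1}[G_{n,i}U_{n,i}]\ge\frac{G_{n,i}^2}{2\sqrt n}-2\mathbb E_{n-1}U_{n,i}^2,\qquad\sum_{k=j+1}^nU_{k,i}^2\le\ln\frac{w_{n,i}}{w_{j,i}}.\tag{5}$$
We also use
$$\begin{gathered}\sum_{k\le n}g_k^T\eta_kg_k\le2d\sqrt n,\qquad\sum_{k\le n}\|u_k\|^2\le\sum_{k\le n}\|U_k\|^2,\\|u_{n,i}|\le\sqrt\theta,\qquad|(\eta_{n-1,i}-\eta_{n,i})m_{n-1,i}|\le\sqrt\theta\,U_{n,i}^2.\end{gathered}\tag{6}$$
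The first bound follows from $g_{k,i}^2/\sqrt{w_{k,i}}\le2(\sqrt{w_{k,i}}-\sqrt{w_{k-1,i}})$. The next two follow from $m_{n,i}^2\le\theta\sum_{k\le n}\beta^{n-k}g_{k,i}^2$ and the monotonicity of $w_n$. The last follows from the third and $1-\sqrt t\le1-t$ on $[0,1]$.

### 5.1 Technical lemmas

This subsection assumes (A4). Set $B=\Delta+d\rho\ln Q$ and
$$\mathcal E_n=\{\min_iw_{n,i}\ge\sigma^2n/2\},\qquad\hat\eta_n=\kappa\sqrt{2/n}.$$
On $\mathcal E_n$, we have $\|\eta_k\|\le\hat\eta_n$ for all $k\ge n$. Since $\mathbb E_{n-1}\exp(-g_{n,i}^2)\le1-(1-1/e)\sigma^2$, Markov's inequality gives $\mathbb P(\mathcal E_n^c)\le d\exp(-\sigma^2n/8)$. Thus, with $n_0=\lceil C\rho^2\ln Q\rceil$,
$$\sum_n\mathbb P(\mathcal E_n^c)\le C\kappa^2\ln Q,\qquad\text{and for }n\ge n_0:\quad\mathbb P(\mathcal E_n^c)\le(Qn)^{-4},\quad\hat\eta_n\le\frac1{1+L}.\tag{7}$$

The first two lemmas cover the initial $\theta^{-2}$ iterations and contain the benefit of momentum.

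**Lemma 5.1 (momentum limits the energy supplied by the noise).** *For all $n\ge1$,*
$$\mathbb E\Big[F(x_n)-F_*+\frac\beta{2\theta}e_n+\frac12\sum_{k\le n}e_k\Big]\le C(B+d\theta\sqrt n).$$

*Proof.* By smoothness,
$$F(x_k)\le F(x_{k-1})-g_k^Tu_k+\xi_k^Tu_k+\tfrac L2\|u_k\|^2.$$
We bound the last three terms in turn. Since $\theta g_k=m_k-\beta m_{k-1}$ and $\eta_k\preceq\eta_{k-1}$, Young's inequality gives
$$g_k^Tu_k\ge e_k+\tfrac\beta{2\theta}(e_k-e_{k-1}).$$

Next, $u_k=\theta U_k+\beta u_{k-1}-\beta(\eta_{k-1}-\eta_k)m_{k-1}$ and $\mathbb E\,\xi_k^Tu_{k-1}=0$. By (5) and (6),
$$\mathbb E\,\xi_k^Tu_k\le\theta\,\mathbb E\,g_k^T\eta_kg_k+4\sqrt\theta\,\mathbb E\|U_k\|^2.$$
The sum over $k\le n$ is at most $2d\theta\sqrt n+4d\sqrt\theta\ln(n/\epsilon)$. This is at most $C(B+d\theta\sqrt n)$, because $\sqrt\theta\ln n\le2+2\theta\sqrt n$.

Finally, $L\sum_{k\le n_0}\|u_k\|^2\le dL\ln(n_0/\epsilon)\le CB$. For $k>n_0$, we have $L\|u_k\|^2\le e_k$ on $\mathcal E_k$, and $L\|u_k\|^2\le Q^2$ always. Summing and using (7) gives the result. ∎

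**Lemma 5.2 (the dissipated energy controls the gradients).** *For all $n\ge1$,*
$$\sum_{k\le n}\mathbb E\|G_k\|^2\le C(\sqrt n+\rho/\theta)(B+d\theta\sqrt n).$$

*Proof.* We have $\theta\,\mathbb E\|G_k\|^2=\mathbb E\,G_k^T(m_k-\beta m_{k-1})$. Summation by parts gives
$$\theta\sum_{k\le n}\mathbb E\|G_k\|^2=\mathbb E\Big[\theta\sum_{k\le n}G_k^Tm_k+\beta\sum_{k\le n}(G_k-G_{k+1})^Tm_k+\beta G_{n+1}^Tm_n\Big].$$
By Young's inequality and smoothness,
$$\sum_{k\le n}\mathbb E\|G_k\|^2\le\sum_{k\le n}\mathbb E\Big[\|m_k\|^2+\frac{2L}\theta\|u_k\|\|m_k\|\Big]+\frac{2d}\theta.$$
We always have $\|m_k\|^2\le\sqrt k\,e_k$ and $\|u_k\|\|m_k\|\le d$. On $\mathcal E_k$ we also have $\|u_k\|^2\le\hat\eta_ke_k$, and so $\|u_k\|\|m_k\|\le2\kappa e_k$. The result follows from Lemma 5.1, (7) and $dL\kappa^2\ln Q\le\rho B$. ∎

Later iterations are grouped into epochs $(M,2M]$. Let
$$n_1=\max(n_0,\lceil\rho^2/\theta^2\rceil),\qquad a_n=\mathbb EF(z_n)-F_*.$$
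For a given $M\ge n_1$, write $\lambda=\theta\sqrt M\ge\rho$, $\hat\eta=\hat\eta_M$ and $\hat{\mathbb E}X=\mathbb E[X1_{\mathcal E_M}]$.

**Lemma 5.3 (descent over one epoch).** *For $M\ge n_1$, with sums over $M<k\le2M$,*
$$\hat\eta\sum_k\hat{\mathbb E}\|b_k\|^2\le\frac{CB\rho}\lambda,\qquad a_{2M}+\frac1{3\sqrt M}\sum_k\mathbb E\|G_k\|^2\le a_M+\frac{CB\rho}\lambda+Cd\rho.$$

*Proof.* On $\mathcal E_M$,
$$\hat\eta\|b_k\|^2\le(L\hat\eta/\theta)^2e_{k-1}\le2(\rho/\lambda)^2e_{k-1}.$$
The first claim follows from Lemma 5.1 and $B+d\lambda\le2B\lambda/\rho$.

Still on $\mathcal E_M$, we have $-H_k^T\eta_{k-1}G_k\le-\frac12G_k^T\eta_{k-1}G_k+\frac{\hat\eta}2\|b_k\|^2$. Smoothness and (4) then give
$$F(z_k)-F(z_{k-1})\le-\frac{\|G_k\|^2}{2\sqrt k}-H_k^T\eta_{k-1}\xi_k+\frac{\hat\eta}2\|b_k\|^2+\|r_k\|_1+L\|r_k\|^2+L\|\eta_{k-1}g_k\|^2.\tag{8}$$
By telescoping, $\sum_k|r_{k,i}|\le\hat\eta/\theta\le\sqrt2/(1+L)$. The two terms in $r_k$ therefore sum to at most $Cd$. Since $w_{k-1,i}\ge1$, the last term sums to at most
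$$2L\sum_k\|U_k\|^2\le2dL\ln(4\kappa^2)\le Cd\rho.$$
The term in $\xi_k$ vanishes under $\hat{\mathbb E}$.

We always have $\|z_k-z_{k-1}\|_\infty\le2\theta^{-1/2}\le2M$. Hence $|F(z_{2M})-F(z_M)|\le2dM^2$, and also $\sum_k\|G_k\|^2\le dM$. By (7), the event $\mathcal E_M^c$ contributes at most $C/M^2$. ∎

These three lemmas suffice for the upper bound in (3). The next one replaces the increase per epoch by a term proportional to $\omega$. The idea is to sum (1) over all pairs of times in a window, so that the gradient terms form negative squares.

**Lemma 5.4 (the trapezoid error controls the increase of the objective).** *There is a universal $C$ such that, if $M\ge n_1$ and $\lambda\ge Q^C$,*
$$a_{2M}\le a_M+Cd\kappa\,\omega(\sqrt\theta\lambda^{-1/4})+Q^C\lambda^{-1/12}(B+a_M).$$

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide factors $Q^C$. As above, it suffices to work on $\mathcal E_M$. Set $P=B+a_M$, $F_k=F(z_{k-1})$ and
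$$T=\lambda^{1/12},\qquad\ell=\sqrt\theta\lambda^{-1/4}=(\lambda/M)^{1/4},\qquad\omega_0=\omega(\ell),\qquad K=\Big\lfloor\sqrt M\min\Big(T,\frac1{12\kappa\omega_0}\Big)\Big\rfloor.$$
Since $Q^C\le\lambda\le\sqrt M$, we have
$$2\le K\le\sigma^2M,\qquad\sqrt M\lesssim K\le T\sqrt M,\qquad8\omega_0\hat\eta K\le1.$$
Also $\|\eta_{k-1}-\eta_k\|\lesssim M^{-3/2}$, so $\|r_k\|\lesssim1/M$. Thus (8) gives
$$F_{k+1}-F_k\le-H_k^T\eta_{k-1}\xi_k+O(M^{-1/2}\|b_k\|^2+1/M).\tag{9}$$

*Windows.* For $M<s\le2M-K+1$, let $I=\{s,\dots,s+K-1\}$ and $D=\eta_{s-1}$. For $s\le j\le k\le s+K$, let $S_{jk}=\sum_{j\le l<k}g_l$ and $S_j=S_{j,s+K}$. Until the last step of the proof, sums run over $I$. Define
$$X_s=\frac1{K^2}\sum_{j<k}(F_k-F_j),\qquad V_s^2=\frac1{\sqrt M}+\max_{j\le k}\frac{\|S_{jk}\|^2}{K^2}+\frac1K\sum_k\big(\|G_k\|^2+\lambda\|b_k\|^2\big).$$
Doob's inequality for the partial sums of $\xi_k$, together with Lemma 5.3, gives
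$$\sum_s\hat{\mathbb E}V_s^2\lesssim P\sqrt M.\tag{10}$$
In (4), replacing $\eta_{l-1}$ by $D$ and dropping $r_l$ costs $O(T/M)$ per step. Since $M^{-1/2}\le\lambda^{-1/2}V_s$,
$$z_{k-1}-z_{j-1}=-DS_{jk}+O(T^2\lambda^{-1/2}V_s),\qquad\|DS_{jk}\|\lesssim TV_s.\tag{11}$$
Let $\mathcal G$ be the event that $\|z_{k-1}-z_{j-1}\|\le\ell$ for all $j,k\in I$. By (11), $1_{\mathcal G^c}\lesssim TV_s/\ell$.

*Small displacements.* On $\mathcal G$, we apply (1) and (11), and replace $H$ by $G$. This gives
$$X_s\le\frac1{K^2}\sum_{j<k}\Big[-\tfrac12(G_j+G_k)^TDS_{jk}+2\omega_0\|DS_{jk}\|^2\Big]+O(T^2\lambda^{-1/2}V_s^2).$$
For fixed $j$, and for fixed $k$, respectively,
$$\sum_{k>j}g_k^TDS_{jk}=\tfrac12\|S_j\|_D^2-\tfrac12\sum_{k\ge j}\|g_k\|_D^2,$$
$$\sum_{j\le l<k}G_j^TDG_l=\tfrac12\Big\|\sum_{j<k}G_j\Big\|_D^2+\tfrac12\sum_{j<k}\|G_j\|_D^2\ge0.$$
Moreover, $S_{jk}=S_j-S_k$, so
$$2\omega_0\sum_{j<k}\|DS_{jk}\|^2\le2\omega_0\hat\eta K\sum_j\|S_j\|_D^2\le\tfrac14\sum_j\|S_j\|_D^2.$$
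The terms in $\|S_j\|_D^2$ cancel. On $\mathcal G$, we obtain
$$X_s\le\frac1{4K}\sum_k\|g_k\|_D^2+Y+O(T^2\lambda^{-1/2}V_s^2),\tag{12}$$
where
$$Y=\frac1{2K^2}\Big[\sum_{j<k}\xi_k^TDS_{jk}-\sum_{j\le l<k}G_j^TD\xi_l\Big].$$
In $Y$, the coefficient of each $\xi_l$ is predictable and has norm $O(M^{-1/2}V_s)$. Therefore $\hat{\mathbb E}Y=0$ and $\hat{\mathbb E}Y^2\lesssim TM^{-1/2}\hat{\mathbb E}V_s^2$.

*Large displacements.* On $\mathcal G^c$, we use (9) instead:
$$X_s\le Y'+O(T\lambda^{-1}V_s^2+TM^{-1/4}V_s),\qquad Y'=-\frac1{K^2}\sum_{j\le l<k}H_l^T\eta_{l-1}\xi_l.$$
The variable $Y'$ satisfies the same second moment bound as $Y$. So (12) holds on all of $\mathcal E_M$ after adding
$$1_{\mathcal G^c}\big(|Y-Y'|+O(TM^{-1/4}V_s)\big).$$
By Cauchy–Schwarz, the expectation of this term is
$$O\big((T/\ell)\,TM^{-1/4}\,\hat{\mathbb E}V_s^2\big)=O\big(T^{-1}\hat{\mathbb E}V_s^2\big).$$
Since $K\le\sigma^2M$, we have $D\preceq2\eta_k$ for $k\in I$. Summing over $s$ and using (6) and (10),
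$$\sum_s\hat{\mathbb E}X_s\le d\sqrt{2M}+O(P\sqrt M/T).\tag{13}$$

*Telescoping.* Let $Z=(K^3-K)/6\ge K^3/8$, and consider the convex combinations
$$\bar F_s=Z^{-1}\sum_{l=0}^{K-2}(l+1)(K-1-l)F_{s+l}.$$
Then $\bar F_{s+1}-\bar F_s=K^2X_s/Z$, so (13) yields
$$\hat{\mathbb E}[\bar F_{2M-K+2}-\bar F_{M+1}]\le Cd\kappa\omega_0+O(P/T).$$
By (9) and Lemma 5.3,
$$\hat{\mathbb E}[F_k-F_j]\lesssim B/\lambda+K/M\lesssim P/T$$
whenever $M<j\le k\le2M+1$ and $k-j\le K$. Hence $\hat{\mathbb E}[\bar F_{M+1}-F_{M+1}]$ and $\hat{\mathbb E}[F_{2M+1}-\bar F_{2M-K+2}]$ are both at most $O(P/T)$. Adding the three bounds proves the lemma. ∎

### 5.2 Proof of Theorem 2

We have $d\theta\sqrt{n_1}\le CB$, so Lemma 5.2 gives
$$\sum_{k\le\min(N,n_1)}\mathbb E\|G_k\|^2\le CB(\sqrt N+\rho/\theta).\tag{14}$$
Suppose now that $N>n_1$. Smoothness and $\|\nabla F\|^2\le2L(F-F_*)$ give
$$F(z_n)-F_*\le2(F(x_n)-F_*)+L\|z_n-x_n\|^2.$$
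At $n=n_1$, the last term is at most $\sqrt2\beta e_n/\theta$ on $\mathcal E_n$, and at most $Q^2\sqrt n$ always. Lemma 5.1 and (7) give $a_{n_1}\le CB$.

Let $M_j=2^jn_1$ and $\lambda_j=\theta\sqrt{M_j}\ge2^{j/2}\rho$. Choose $J=\lceil C\ln Q\rceil$ so that Lemma 5.4 applies for $j\ge J$, and so that its factors $Q^C\lambda_j^{-1/12}$ sum to at most $1$ over $j\ge J$.

For $j\le J$, Lemma 5.3 gives $a_{M_j}\le CB+CJd\rho\le CB$. For $j\ge J$, monotonicity of $\omega$ gives
$$\omega(\sqrt\theta\lambda_j^{-1/4})\le\frac8{\ln2}\int_{\lambda_{j-1}^{1/4}}^{\lambda_j^{1/4}}\omega(\sqrt\theta/y)\frac{dy}y.$$
Iterating Lemma 5.4 therefore gives $a_{M_j}\le C(B+d\kappa\mathcal D_N(\omega))$ whenever $M_j\le N$. For such $j$, Lemma 5.3 yields
$$\sum_{M_j<k\le2M_j}\mathbb E\|G_k\|^2\le C\sqrt{M_j}\,\big(B+d\kappa\mathcal D_N(\omega)\big).$$
We sum this geometric series, add (14), divide by $N$ and undo the scaling. ∎

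### 5.3 Proof of Theorem 1

Here (A4) is not assumed. Call the pair $(k,i)$, with $k\le N$, *early* if $w_{k-1,i}<W$, and *late* otherwise. This is decided before step $k$. By (5), for each $i$, the early values of $U_{k,i}^2$ sum to at most $\Lambda_*$. Note that $\Lambda_*\ge\ln2$.

Using (6) for early pairs and telescoping for late ones,
$$\sum_k|r'_{k,i}|\le\frac{\Lambda_*}{\sqrt\theta}+\frac1{\theta\sqrt W}\le\frac{2\Lambda_*}{\sqrt\theta},\qquad\sum_k|r'_{k,i}|^2\le\frac{2\Lambda_*}\theta.$$
Let $\bar U_k=\mathbb E_{k-1}U_k$ and $t\ge1$. By (4), smoothness and Young's inequality for $b_k^T\bar U_k$,
$$\begin{aligned}\mathbb E_{k-1}F(z_k)-F(z_{k-1})\le{}&\sum_i\Big[-G_{k,i}\bar U_{k,i}+\frac{L\bar U_{k,i}^2}{2t\theta^2}\Big]+\frac{Lt}2\|u_{k-1}\|^2\\&+\mathbb E_{k-1}\big[\|r_k'\|_1+L\|r_k'\|^2+L\|U_k\|^2\big].\end{aligned}$$
For an early pair, (5) bounds the $i$-th bracket by
$$-\frac{G_{k,i}^2}{2\sqrt k}+\Big(2+\frac L{2t\theta^2}\Big)\mathbb E_{k-1}U_{k,i}^2.$$
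For a late pair, put $\delta_{k,i}=\mathbb E_{k-1}[\eta_{k-1,i}-\eta_{k,i}]$. Then $|\bar U_{k,i}-\eta_{k-1,i}G_{k,i}|\le\delta_{k,i}$, and so
$$\bar U_{k,i}^2\le2W^{-1/2}(\eta_{k-1,i}G_{k,i}^2+\delta_{k,i}).$$
By the choice of $W$, the bracket is at most $-G_{k,i}^2/(2\sqrt k)+\frac32\delta_{k,i}$. For each $i$, the late $\delta_{k,i}$ have expected sum at most $W^{-1/2}\le\frac12$. Summing over $k$,
$$\frac1{2\sqrt N}\sum_{k\le N}\mathbb E\|G_k\|^2\le\Delta+dL\Lambda_N+\frac{dL}2\Big(t\Lambda_N+\frac{\Lambda_*}{t\theta^2}\Big)+\frac{2dL\Lambda_*}\theta+\frac{6d\Lambda_*}{\sqrt\theta}.$$
Taking $t=\max(1,\theta^{-1}\sqrt{\Lambda_*/\Lambda_N})$ and undoing the scaling gives the theorem. ∎

## 6 Proof of the lower bound

We now rescale so that $\alpha=R-\sqrt\epsilon=1$. Then $\epsilon\le1$ and $\Delta':=\Delta/d\ge L$. We build a problem in dimension two and then take independent copies of it.

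We fix $\mu=2^{15}$, then a small universal $c_1\in(0,1)$, then a large $A$, and finally $N_0$. The last two may depend on the data of Theorem 3, but not on $N$ or $\theta$.

### 6.1 Construction

**The ratchet.** Let $\tilde\omega(t)=\int\bar\omega(ty)\varrho(y)\,dy$, where $\varrho$ is a fixed smooth density supported in $[\frac12,1]$. This function is smooth and has both monotonicity properties of $\bar\omega$. It satisfies $\bar\omega/2\le\tilde\omega\le\bar\omega$ and $|t^j\tilde\omega^{(j)}(t)|\le C\bar\omega(t)$ for $j\le2$. For $p>0$, set
$$\delta(p)=c_1\tilde\omega(1/p)/p,\qquad\Xi(p)=p/\delta(p).$$
Then $\Xi(p)/p^2$ is non-decreasing, $\Xi(p)/p^3$ is non-increasing, and $p^2\le L\,\Xi(p)$.

Choose $p_0\in[A/\sqrt\theta,2A/\sqrt\theta]$ such that $k_0=\mu p_0^2/2^8$ is an integer. Let $\mathsf b$ be a smooth function with values in $[-1,20]$ and universally bounded first two derivatives, such that:

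- $\mathsf b=0$ up to $k_0-1$, $\mathsf b\le0$ on $[k_0-1,k_0]$, and $\mathsf b=-1$ on $[k_0,2^{16}k_0]$;
- beyond $2^{16}k_0$, $\mathsf b$ is 1-periodic with mean $1$, and equals $-1$ outside $[0.4,0.6]+\mathbb Z$.

Let $\chi:\mathbb R\to[0,1]$ be continuous and zero up to $2^{16}k_0$. Beyond that point, let it equal $1$ on $[0.4,0.6]+\mathbb Z$ and $0$ outside $[0.3,0.7]+\mathbb Z$.

Define $\phi$ by $\phi(p_0)=0$ and $\phi'(p)=\delta(p)\mathsf b(\mu p^2)$ for $p>0$, with $\phi'=0$ for $p\le0$. Thus $\phi$ descends on $[p_0/16,16p_0]$, and then rises on average through shorter and shorter oscillations. For $A$ large,
$$|\phi'|\le CL/p_0\le\sqrt\theta/2.\tag{15}$$
In the periodic region, $\mathsf b-1$ has a bounded primitive and $\delta(p)/p$ decreases. Integration by parts then shows that, for $c_1$ small and $A$ large,
$$\phi(p)\ge\int_{16p_0}^{\max(p,16p_0)}\delta(y)\,dy-L/8\qquad\text{for all }p.\tag{16}$$

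**The objective.** Write $p=(x_1+x_2)/2$ and $q=(x_1-x_2)/2$, and start from $(p,q)=(p_0,0)$. Let $h$ be smooth with $0\le h'\le1$, equal to the identity on $[-\Delta'/2,\infty)$ and constant on $(-\infty,-\Delta']$. For a slope $\gamma>0$, chosen below so that $\gamma\to0$ as $N\to\infty$ uniformly in $\theta$, set
$$F=2h(\Phi),\qquad\Phi=\phi(p)-\gamma q.$$
The initial gap is at most $2\Delta'$. Moreover,
$$\nabla F=a(1,1)+a'(1,-1),\qquad a=h'(\Phi)\phi'(p),\qquad a'=-\gamma h'(\Phi).$$

**The noise.** Let $\pi=|a|+(\frac12-|a|)\chi(\mu p^2)$. The stochastic gradient is $s(1,1)+s'(1,-1)$, where
$$\mathbb P[(s,s')=(\pm1,0)]=\frac{\pi\pm a}2,\qquad\mathbb P[(s,s')=(0,\pm1)]=\frac{1-\pi\pm a'}2.$$
It is unbiased, and both of its coordinates are $\pm1$. So (A2) and (A4) hold, and the step size is exactly $\eta_n=(\epsilon+n)^{-1/2}$.

To obtain a random function, draw this vector $g(x)$ by comparing one uniform variable with the cumulative probabilities, and put $f(x)=g(x)^Tx$. The probabilities are continuous in $x$, so $\nabla f(x)=g(x)$ almost surely at each $x$.

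### 6.2 Technical lemmas

**Lemma 6.1 (regularity of the objective).** *For $c_1$ small and $A,N$ large, $F$ is $L$-smooth and its Hessian has modulus $\bar\omega$.*

*Proof.* The function $\phi'$ vanishes for $p\le1$. For $p\ge1$,
$$|\phi''(p)|\le Cc_1\bar\omega(1/p),\qquad|\phi'''(p)|\le Cc_1p\,\bar\omega(1/p).$$
We use the first bound when $t\ge1/p$. Otherwise we use the second, with $tp\,\bar\omega(1/p)\le\bar\omega(t)$. For $c_1$ small, this gives
$$|\phi''(p+t)-\phi''(p)|\le\bar\omega(t)/4,\qquad|\phi''|\le\bar\omega(1)/4.$$
Now $\nabla^2F=2h'(\Phi)\nabla^2\Phi+2h''(\Phi)\nabla\Phi\nabla\Phi^T$, and $\sup\|\nabla\Phi\|\to0$ as $A,N\to\infty$. Hence $\|\nabla^2F\|\le\bar\omega(1)/2$, which gives smoothness and settles distances $t\ge1$. At distance $t\le1$, the Hessian varies by at most $\bar\omega(t)/4+o(1)t$. This is at most $\bar\omega(t)$, since $\bar\omega(t)\ge t\bar\omega(1)$. ∎

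**Lemma 6.2 (the iterates climb the ratchet).** *Run the algorithm with $h$ replaced by the identity. For $A$ large, with probability at least $3/4$, we have $p_n\ge p_0/16$ and $\Xi(p_n)\ge\sqrt n/128$ for all $n$.*

*Proof.* Set
$$\Omega=\Xi(p_0)\ge\frac{A^2}{\theta L},\qquad t_n=\Omega+\sqrt n,\qquad\bar\eta_n=\sum_{l\ge0}\theta\beta^l\eta_{n+l},\qquad\zeta_n=p_0-\sum_{k\le n}\bar\eta_ks_k.$$
By Jensen's inequality, $1/t_{n-1}\le(n+1/\theta)^{-1/2}\le\bar\eta_n\le n^{-1/2}$. Unrolling the momentum gives
$$p_{n-1}-\zeta_{n-1}=\bar\eta_n\sum_{k<n}\beta^{n-k}s_k.$$
Hence, splitting $s_k$ into its conditional mean and a martingale increment and using (15) for the second bound,
$$|p_{n-1}-\zeta_{n-1}|\le\theta^{-1/2},\qquad\mathbb E|p_{n-1}-\zeta_{n-1}|^2\le\frac4{\theta n}.\tag{17}$$

Fix a smooth 1-periodic $\psi$ with values in $[1,2]$ and $\psi'=1$ on $[0.2,0.8]$. Define
$$\Psi(p)=\int_1^p\frac{\psi(\mu y^2)}{\delta(y)}\,dy,\qquad\Psi_0(p)=\int_1^p\frac{dy}{\delta(y)}.$$
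For $p\ge2$, the monotonicity properties of $\Xi$ give
$$\Xi/8\le\Psi_0\le\Xi,\qquad\Psi_0\le\Psi\le2\Xi,\qquad0\le\Psi_0''\le2\Xi/p^2,\qquad\Psi''=2\mu\Xi\psi'+\psi\Psi_0''.\tag{18}$$

Let $\nu$ be the first $n$ at which $t_n/64\le\Xi(\zeta_n)\le64t_n$ fails. Consider a step $n\le\nu$, and write $p=p_{n-1}$, $\zeta=\zeta_{n-1}$, $t=t_{n-1}$ and $\bar\eta=\bar\eta_n$. Since $\Xi(8\zeta)\ge t\ge\Xi(p_0)$,
$$\zeta\ge(p_0/8)(t/\Omega)^{1/3}.\tag{19}$$
By (17), both $p$ and $\zeta_n$ lie within $8\zeta/A$ of $\zeta$. So $p\ge p_0/16$, and $\delta$ and $\Xi$ vary by a factor at most $2$ on this neighbourhood. We now bound the drifts, that is, the conditional mean increments, of $\Psi(\zeta_n)$ and $\Psi_0(\zeta_n)$.

*Steps with $\chi(\mu p^2)=0$.* Here $s_n=-1$ with probability $\delta(p)$, and $s_n=0$ otherwise. The drift of $\Psi$ is at least $\bar\eta/2$, and that of $\Psi_0$ is at most $2\bar\eta$.

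*Steps with $\chi(\mu p^2)>0$.* Here $\zeta\ge15p_0$, so $64t\ge225\Omega$. It follows that
$$n\ge\Omega^2,\qquad1\le\bar\eta t\le2,\qquad\zeta^2\le128L\sqrt n.$$
By Taylor's formula and (18), the drift of $\Psi_0$ is at most $2\bar\eta+C\bar\eta/\zeta^2\le3\bar\eta$. The drift of $\Psi$ is at least
$$-\bar\eta\,\phi'(p)\Psi'(\zeta)+\frac\pi2\bar\eta^2\min_{|y-\zeta|\le\bar\eta}\Psi''(y),\tag{20}$$
which is always at least $-C\bar\eta$.

Call such a step *misaligned* if $|p-\zeta|>1/(100\mu\zeta)$. Suppose it is not. Since $\zeta\bar\eta\le C\sqrt{L/\Omega}$ is small, every $y$ in (20) satisfies $|\mu y^2-\mu p^2|\le0.1$. Thus $\psi'(\mu y^2)=1$ and $\Psi''(y)\ge\mu t/64$. There are two cases.

- If $\mathsf b(\mu p^2)=-1$, the first term of (20) is at least $\bar\eta/2$ and the second is non-negative.
- Otherwise $\pi=1/2$, and (20) is at least $(\mu/256-80)\bar\eta\ge\bar\eta/2$.

So the drift of $\Psi$ is at least $\bar\eta_n/2-C\bar\eta_nI_n$ at every step $n\le\nu$, where $I_n$ indicates that $n\le\nu$ and step $n$ is misaligned.

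*Error terms.* By (17) and Chebyshev's inequality, $\mathbb EI_n\le CL/(\theta\sqrt n)$. Also $I_n=0$ for $n<\Omega^2$. Therefore
$$\mathbb E\sup_n\frac1{t_n}\sum_{k\le n}\bar\eta_kI_k\le\sum_k\frac{\mathbb EI_k}k\le\frac{CL}{\theta\Omega}\le\frac{CL^2}{A^2}.$$
Let $\mathcal M$ be the martingale part of $\Psi(\zeta_{n\wedge\nu})$ or of $\Psi_0(\zeta_{n\wedge\nu})$. Its increments are at most $C\bar\eta t/\zeta$ in absolute value. The Hájek–Rényi inequality for martingales (Chow, 1960) and (19) give
$$\mathbb P\Big[\sup_n\frac{|\mathcal M_n|}{t_n}>\frac1{64}\Big]\le64^2\sum_n\frac{\mathbb E(\mathcal M_n-\mathcal M_{n-1})^2}{t_n^2}\le\frac C{p_0^2}\sum_n\frac{(\Omega/t_{n-1})^{2/3}}n\le\frac{C\ln\Omega}{p_0^2}.$$
Since $\Omega\le p_0^3\,\Xi(1)$, both error bounds tend to $0$ as $A\to\infty$, uniformly in $\theta$.

With probability at least $3/4$, the two martingales and the total misalignment loss are thus each at most $t_n/64$ in absolute value, for all $n$. We also have $\sum_{k\le n}\bar\eta_k\ge n/t_n\ge(\sqrt n-\Omega)_+$. On this event, for all finite $n\le\nu$,
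$$\Psi(\zeta_n)\ge\frac\Omega8+\frac12(\sqrt n-\Omega)_+-\frac{t_n}{32}\ge\frac{t_n}{32},\qquad\Psi_0(\zeta_n)\le\Omega+6\sqrt n+\frac{t_n}{64}\le7t_n.$$
By (18), this forces $\nu=\infty$. The claims on $p_n$ follow. ∎

### 6.3 Proof of Theorem 3

We first keep $h$ equal to the identity and work on the event of Lemma 6.2. Write $\mathcal D_n=\mathcal D_n(\bar\omega)$, $S=p_n\sqrt\theta\ge1$ and $\lambda=\theta\sqrt n$.

The bound $\Xi(p_n)\ge\sqrt n/128$ gives $\bar\omega(\sqrt\theta/S)\le CS^2/\lambda$. So either $S\ge\lambda^{1/4}$, or $\bar\omega(\sqrt\theta/y)\le C\lambda^{-1/2}$ for all $y\ge S$. In both cases, by monotonicity of $\bar\omega$,
$$\int_1^S\bar\omega(\sqrt\theta/y)\frac{dy}y\ge\frac{\mathcal D_n}4-C.$$
Combining this with (16) and $16p_0\sqrt\theta\le32A$,
$$\phi(p_n)\ge\mathcal H_n-L/8,\qquad\mathcal H_n=\tfrac{c_1}8(\mathcal D_n-C_1)_+,\qquad C_1=4L\ln(32A)+C.$$
Since $\mathcal H_N\le\mathcal H_n+\frac L8\ln\sqrt{N/n}$ for $1\le n\le N$, we have
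$$\sqrt{n/N}\,\mathcal H_N\le\mathcal H_n+L/8.$$

Choose $\gamma$ by $2\gamma^2\sqrt N=\Delta'/8+\mathcal H_N$. Then $\gamma\sqrt{\ln N}\to0$ uniformly in $\theta$. We have
$$q_n=-\sum_{l\ge0}\theta\beta^l\sum_{k\le n-l}\eta_{k+l}s_k',\qquad\mathbb E_{k-1}s_k'=-\gamma.$$
Doob's inequality, applied to each inner sum, gives
$$\mathbb E\max_{n\le N}(q_n-2\gamma\sqrt n)_+\le2\sqrt{1+\ln N}.$$
By Markov's inequality and Lemma 6.2, with probability at least $1/2$, for all $n\le N$,
$$\Phi(x_n)\ge\mathcal H_n-\frac L8-\sqrt{\frac nN}\Big(\frac{\Delta'}8+\mathcal H_N\Big)-8\gamma\sqrt{1+\ln N}\ge-\frac{3\Delta'}8-o(1)>-\frac{\Delta'}2.$$
On this event, the trajectory stays where $h$ is the identity. It therefore coincides with the trajectory on $F$, and $\|\nabla F(x_n)\|^2\ge2\gamma^2$ for all $n\le N$.

Finally, take the sum of $\lfloor d/2\rfloor$ independent copies on disjoint pairs of coordinates. If $d$ is odd, the objective ignores the last coordinate, whose stochastic gradient is a uniform sign. The Hessian is block diagonal, so Lemma 6.1 still applies, and the initial gap is at most $\Delta$. We get
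$$\mathbb E\min_{n\le N}\|\nabla F(x_n)\|^2\ge\lfloor d/2\rfloor\gamma^2\ge\frac c{\sqrt N}\big(\Delta+d(\mathcal D_N-C_1)_+\big).$$
Undoing the scaling, with $R-\sqrt\epsilon\ge R/2$, completes the proof. ∎

## 7 Conclusion

We determined the worst-case rate of Adagrad jointly in the horizon, the momentum parameter and the regularity of the Hessian, for $\beta_1\le1-1/\sqrt N$ and under (A1)–(A4). Momentum removes the logarithm at the end of this range. Without (A4), we showed that a fixed momentum has no effect on the order of the leading term. We do not claim that Theorem 2 holds without (A4), or that its dependence on $\sigma$ and $\alpha L/R$ is optimal.

## References

- M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.
- Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. AMS*, 1960.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
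- A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai and R. Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.
- Y. Hong and J. Lin. Revisiting convergence of AdaGrad with relaxed assumptions. *UAI*, 2024.
- R. Jiang, D. Maladkar and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025.
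- R. Jin, X. Wang and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.
- R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 1988.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. *ICML*, 2026. arXiv:2605.18694.
- V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020.
- N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM J. Optim.*, 2024.
- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- B. Wang, H. Zhang, Z.-M. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. *COLT*, 2023a.
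- B. Wang, J. Fu, H. Zhang, N. Zheng and W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*, 2023b.
- R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*, 2019.
- T. Yang, Q. Lin and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
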